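# The Limits of Programmatic Strategy Synthesis

Claude

*Autonomous unpublished manuscript*

### Memory and Computability for Lower Bounds on Expected Outcomes

**Abstract.** Batz, Biskup, Katoen and Winkler ask how to strengthen the guards of a nondeterministic probabilistic program so that a given bound on its expected outcome holds at all initial states. For lower bounds their method is incomplete. We separate two causes: missing memory and uncomputability.

For programs over a countable domain whose maximal expected outcomes are finite, we prove that every randomized finite-memory strategy is dominated by a deterministic strategy with one bit of memory. This holds at all initial states at once and with no ε-loss. Under the same assumption, we characterize when one bit meets every satisfiable bound.

We then prove that the existence of suitable guards is Σ¹₁-complete, even for a fixed program without coin flips and for bounds strictly below the optimum. Hardness persists under randomization and finite memory. Hence no sound calculus for the problem is complete relative to arithmetic.

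Finally, we give a synthesis algorithm that is complete for strict bounds. It applies to computable programs with finite values in which each configuration can arise only from a computable finite set of initial states.

## 1 Introduction

A *nondeterministic probabilistic program* describes a planning problem: coin flips model the environment, and nondeterministic choices model the decisions of an agent. Batz et al. [1] propose to represent the agent's strategy in the program itself, by strengthening guards until no choice is left. The result is called a *determinization*. We study the harder half of their synthesis problem:

> *Given a program C, a postexpectation f and a bound g, find a determinization under which the expected final value of f is at least g(s) from every initial state s, if there is one.*

For upper bounds, the invariant-based method of [1] is complete. For lower bounds, it is shown to be complete when f is bounded and all strategies terminate almost surely. Beyond that class, the restriction to determinizations rests on Ornstein's theorem [11]: if the optimum is finite, a determinization attains a (1−ε)-fraction of it everywhere.

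A bound g, however, may lie strictly below the optimum at every state without lying below any fixed fraction of it. Ornstein's theorem says nothing about such bounds.

*Memory.* Some of these bounds are met by no determinization, but can be met once we add an auxiliary variable. One might expect each further bit of auxiliary state to help. It does not: the first bit provides everything that finite memory and randomization can provide.

*Computability.* Verification of fully probabilistic programs is relatively complete, because the invariants it needs can be written down in arithmetic [2]. We show that synthesis has no such theorem. There is an instance with an obvious solution that uses one counter, and with a solution that uses only guards, but with no solution whose guards are definable in arithmetic.

*Contributions.* We say that a program has *finite values* if its maximal expected outcome is finite at every initial state.

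- **One bit replaces all finite memory.** With finite values, every randomized finite-memory strategy is dominated by a deterministic one-bit strategy (Theorem 4.1). The given memory may even grow with the program state.
- **Exact completeness criteria.** Assume finite values. For a loop with loop-free body, determinizations meet all satisfiable bounds exactly when one of them is optimal (Theorem 5.1). For arbitrary programs, we give a necessary and sufficient condition for one bit to meet all satisfiable bounds (Theorem 5.2).
- **The degree of the synthesis problem.** It is Σ¹₁-complete, even for bounds strictly below the optimum (Theorem 6.1).
- **Effective synthesis.** For computable instances with finite values, we solve strict bounds algorithmically when the program forgets only finitely much about its input (Theorem 7.1). We also show that Ornstein's determinizations can be computed from the halting problem, and in general from nothing weaker (Theorem 7.2).

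*Limitations and Assumptions.* Variables range over a countable domain, and all nondeterminism is controllable. The positive results assume finite values, which holds whenever f is bounded. The guards in Sections 4 and 5 are arbitrary predicates, as in [1]. The algorithms of Section 7 use exhaustive search, and we claim no bound on their running time.

*Paper Structure.* Section 2 fixes the setting and Section 3 gives an overview by example. Sections 4 and 5 treat memory, and Sections 6 and 7 treat computability. Section 8 discusses related work and Section 9 concludes.

## 2 Programs and Strategies

### 2.1 Syntax

We use the language pGCL [1, 10]. It has assignments, sequencing, loops, probabilistic choices `{C₁} [p] {C₂}`, and guarded choices `if φ₁ → {C₁} □ φ₂ → {C₂}`. A guarded choice is nondeterministic where both guards hold. Programs have finitely many variables, which range over ℕ. Words and finite sequences are coded as numbers.

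An *instance* is a triple (C, f, g), where f and g map states to [0,∞). It is *effective* if f, g and all expressions, guards and probabilities in C are given as primitive recursive functions, with rational numerical values.

### 2.2 Markov Decision Process Semantics

A program induces a countable Markov decision process (MDP). Its *configurations* are the pairs of a location and a state that are reachable from some initial state. We identify an initial state with its configuration. Each non-final configuration has finitely many actions, and each action has finitely many successors.

The *outcome* of a run is the value of f in its final state, or 0 if the run diverges. The *value* V(c) is the supremum of the expected outcome from c over all strategies. At initial states, V is the angelic weakest preexpectation awp⟦C⟧(f) [1]. If V is finite at all initial states, then it is finite at all configurations.

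We use two standard facts. First, V is the supremum of the *n-step values*, which count only runs that terminate within n steps. Second, let X be the first configuration of a run in a set that contains all final configurations. Then under every strategy from c,

$$\text{expected outcome}\ \le\ \mathbb E[V(X)]\ \le\ V(c). \tag{1}$$

Here and below, runs on which X does not exist contribute 0.

### 2.3 Strategies

A *strategy* has a nonempty countable set Mem(c) of *modes* at each configuration c. It picks an initial mode depending on the initial state. In configuration c and mode m it picks an action, and after seeing the successor c′ it picks a mode in Mem(c′). All these picks may be randomized. Taking histories as modes yields all history-dependent strategies.

We write val(c,m) for the expected outcome from c in mode m.

**Definition 2.1.** A strategy

1. is a *determinization* if it is deterministic and has a single mode;
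2. is a *one-bit determinization* if it is deterministic, has modes 0 and 1, and always starts in mode 0;
3. is *locally finite* if every Mem(c) is finite;
4. *has best modes* if the supremum of val(c,m) over m ∈ Mem(c) is attained for every c. △

Each class is contained in the next. Item 1 corresponds to strengthening the guards by arbitrary predicates. Item 2 also allows one fresh Boolean variable, which the guards may read and inserted assignments may update. Item 3 covers coin flips and any number of auxiliary variables with a finite joint range, even if that range depends on the current state.

### 2.4 Near-Optimal Determinizations

**Theorem 2.2 (Ornstein [11]).** *In a countable MDP with nonnegative outcomes and V finite everywhere, for every ε > 0 there is a determinization whose expected outcome is at least (1−ε)V(c) at every configuration c.*

We also use the following standard argument, which turns a constant fraction of a bound into the whole bound.

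**Lemma 2.3.** *Consider a countable Markov chain $(X_n)$ with absorbing final states and finite expected outcome W. Let I ≥ 0 agree with W on final states. If $I(c)\le \mathbb E_c[I(X_1)]$ and I(c) ≤ 2W(c) for all c, then I ≤ W.*

*Proof.* We have
$$W(c)=\mathbb E_c[W(X_n);\,X_n\text{ final}]+\mathbb E_c[W(X_n);\,X_n\text{ not final}].$$
The first term tends to W(c) < ∞, so the second tends to 0. Therefore
$$I(c)\le \mathbb E_c[I(X_n)]\le W(c)+2\,\mathbb E_c[W(X_n);\,X_n\text{ not final}]\longrightarrow W(c).\qquad\square$$

## 3 An Overview: Three Levels of Memory

### 3.1 Problem Statement

Call an initial state s a *demand* if g(s) > 0. A strategy *meets* g if its expected outcome is at least g(s) at every demand s. It meets g *strictly* if all these inequalities are strict. The bound is *(strictly) satisfiable* if some strategy meets it (strictly).

A strategy can remember its initial state. So g is strictly satisfiable exactly when V(s) > g(s) at all demands. For an effective instance, a computable strategy then exists: search for an n whose n-step value exceeds g(s), and play optimally for n steps. The difficulty lies in giving up this memory.

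> *Which satisfiable bounds can be met by guards alone, or with finite memory? Can we recognize these bounds and compute the guards?*

### 3.2 Zero Bits, One Bit, and Unbounded Memory

**Example 3.1.** Consider the following variant of a loop from [1], with $f=1-2^{-n}$:

```
while c = 0 → { if true → { n := n+1 } □ true → { c := 1 } }
```

Let $g=1-2^{-n-1}$ where c = 0, and g = 0 elsewhere. Since V = 1 where c = 0, this bound is strictly satisfiable.

No determinization meets g. It has to stop at some n, and it then violates the bound when started at that n. One bit suffices: increment once, then stop. △

**Example 3.2.** Put `n := 0` in front of the loop and keep f and g. All demands now enter the loop in the same configuration. A locally finite strategy has a best mode there, and that mode has value less than 1. So it fails for large initial values of n. △

Thus there are at least three levels of memory. The table summarizes our results about them for finite values. Its last two rows concern effective instances.

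| | Guards only | Finite memory (= one bit) | Any memory |
|---|---|---|---|
| Meets all satisfiable bounds | for a single loop, iff an optimal determinization exists | iff the criterion of Theorem 5.2 holds | always |
| Meets a given strictly satisfiable bound | Σ¹₁-complete | Σ¹₁-complete | always, computably |
| The same, with a finite past (Section 7) | computably, if a strict solution exists | always, computably | always, computably |

## 4 From Finite Memory to One Bit

**Theorem 4.1.** *Assume finite values. Let a strategy have best modes, as every locally finite strategy does. Then some one-bit determinization has at least the same expected outcome at every initial state.*

Fix such a strategy and define the invariant
$$I(c)=\max_{m\in \mathrm{Mem}(c)}\mathrm{val}(c,m).$$
Then I ≤ V, and I = f on the set Fin of final configurations. We shall achieve I at every configuration.

Choosing actions greedily with respect to I does not work. In Example 3.1 it postpones stopping forever. We instead construct finite *plans* that both preserve I and make progress. We arrange them so that each configuration belongs to at most two plans.

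### 4.1 Finite Plans

**Lemma 4.2.** *Let F and G be disjoint finite sets of non-final configurations, and let 0 < δ < 1. There are a finite set R ⊇ G of non-final configurations, disjoint from F, and a choice of one action at each element of R, with the following property. From every c ∈ G, the first configuration X outside R satisfies*

$$\text{(i) }\ \mathbb E[I(X)]\ge I(c),\qquad\quad \text{(ii) }\ \mathbb E[I(X);\,X\in F\cup \mathrm{Fin}]\ge(1-\delta)\,I(c).$$

*Proof.* Let $M_F$ be the MDP in which each d ∈ F is made final with outcome I(d). Let U be its value. By (1) and I ≤ V, we have U ≤ V < ∞.

When the given strategy first reaches some d ∈ F, its remaining expected outcome is at most I(d). So, started in (c,m), it obtains at least val(c,m) in $M_F$. Hence U ≥ I. Put
$$Z=\{c : U(c)=I(c)\}\ \supseteq\ F\cup\mathrm{Fin}.$$

*Step 1: exact play on Z.* Let c ∈ Z ∖ (F ∪ Fin). Call an action at c *tight* if all its successors lie in Z and it preserves I in expectation.

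Suppose val(c,m) = U(c), and let (c′,m′) be the next pair under the given strategy. Then
$$U(c)=\mathbb E[\mathrm{val}(c',m')]\le \mathbb E[I(c')]\le \mathbb E[U(c')]\le U(c).$$
All terms are finite, so equality holds throughout. The last inequality also holds for each action separately. Thus every action played with positive probability is tight, and val(c′,m′) = U(c′) almost surely.

By induction, the given strategy, started at c in a best mode, plays only tight actions until it reaches F ∪ Fin. So the restriction of $M_F$ to Z and to tight actions has value I.

Theorem 2.2 gives a determinization ζ of this restriction with expected outcome at least I/2. Since ζ plays tight actions, Lemma 2.3 shows that its expected outcome is I.

*Step 2: approximate play outside Z.* Imposing ζ on Z does not change the value of $M_F$. Indeed, by (1), no strategy loses anything by switching to ζ at its first visit to Z.

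The set G ∖ Z is finite, and U > I on it. So Theorem 2.2 gives a determinization σ of $M_F$ that extends ζ and whose expected outcome exceeds I on G ∖ Z.

*Step 3: truncation.* Let R consist of the configurations outside F ∪ Fin that σ can reach from G in $M_F$ within n steps, and use the actions of σ on R. The left side of (ii) is at least the expected outcome that σ collects in $M_F$ within n steps. For large n, this proves (ii) on G and (i) on G ∖ Z.

From c ∈ G ∩ Z the run stays in Z, where the expected outcome of σ equals I. The strong Markov property gives $\mathbb E[I(X)]=I(c)$, which is (i). □

### 4.2 Two Plans per Configuration

*Proof of Theorem 4.1.* Enumerate the non-final configurations as $c_1,c_2,\dots$, and put $S_0=\emptyset$ and $S_1=\{c_1\}$. For k ≥ 1, apply Lemma 4.2 with
$$F=S_{k-1},\qquad G=S_k\setminus S_{k-1},\qquad \delta=\delta_k=2^{-k-1}.$$
Call the result *plan k*, and let $R_k$ be its set. Put $S_{k+1}=S_k\cup R_k\cup\{c_{k+1}\}$.

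Let the *level* ℓ(c) be the least k with $c\in S_k$. Then $c\in R_{\ell(c)}$. Since $R_k\subseteq S_{k+1}\setminus S_{k-1}$, we also have
$$c\in R_k\quad\text{implies}\quad \ell(c)-k\in\{0,1\}. \tag{2}$$

From a configuration c, the new strategy starts plan ℓ(c). It follows the current plan k until the run leaves $R_k$. If this happens at a non-final configuration X, it starts plan ℓ(X).

By (2), the current plan is determined by the current configuration c and the bit b = ℓ(c) − k. Each plan starts with b = 0. So this is a one-bit determinization.

Let W(c) ≤ V(c) be its expected outcome from (c,0). We claim that
$$W(c)\ \ge\ I(c)\prod_{j=1}^{k}(1-\delta_j)\qquad\text{for all }c\in S_k\cup\mathrm{Fin}.$$
For k = 0 this holds because W = I on Fin. If ℓ(c) = k, then
$$W(c)=\mathbb E[W(X)]\ge \mathbb E[W(X);\,X\in S_{k-1}\cup\mathrm{Fin}],$$
and the claim follows from the induction hypothesis and (ii). As $\sum_j\delta_j=1/2$, we obtain W ≥ I/2 everywhere.

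Now consider the Markov chain in which one step executes a whole plan. If the plan never leaves its set, the chain moves to a non-final sink with I = W = 0. This chain has expected outcome W. By (i), it satisfies the hypotheses of Lemma 2.3. Hence W ≥ I. □

**Remark 4.3.** Finite values cannot be dropped. In the loop of Example 3.1 with $f=2^n$, stopping with probability 1/2 in each round has infinite expected outcome. Every deterministic strategy has a finite outcome. This example is Ornstein's; see also [1]. △

## 5 Completeness

We now fix C and f, and ask when a class of strategies meets *every* satisfiable bound. Bounds in this section need not be computable.

### 5.1 Guards Alone

**Theorem 5.1.** *Let C be a loop with a loop-free body, and assume finite values. The following are equivalent:*

1. *Every satisfiable bound is met by a determinization.*
2. *Every strictly satisfiable bound is met by a determinization.*
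3. *Some determinization is optimal at all initial states.*

*Proof.* Only the implication from item 2 to item 3 needs an argument. The initial states are exactly the states at the loop head. At such a state s satisfying the loop guard, a determinization induces one of finitely many distributions μ on the next loop-head state. Call $V(s)-\mathbb E_\mu[V]\ge 0$ the *regret* of μ.

Where V(s) > 0, choose r(s) ∈ (0, V(s)/2] smaller than every positive regret at s. Elsewhere let r(s) = 0. The bound g = V − r is strictly satisfiable.

A determinization that meets g has regret at most r(s), and hence zero, at every s. Its expected outcome is at least V/2. Apply Lemma 2.3 with I = V to the chain of loop-head states, in which the states violating the loop guard are final. It shows that the determinization is optimal. □

So the failure in Example 3.1 occurs in every such loop that has no optimal determinization.

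### 5.2 Guards and One Bit

Call a configuration *open* if no strategy is optimal from it. Open configurations are non-final and have positive value.

For a finite set F of open configurations, let $V^F$ be the value when reaching F ends the run with outcome 0. An initial state s *depends on* F if $V^F(s)<V(s)$.

**Theorem 5.2.** *Assume finite values. The following are equivalent:*

1. *Every satisfiable bound is met by a one-bit determinization.*
2. *Every strictly satisfiable bound is met by a locally finite strategy.*
3. *For each finite set F of open configurations, only finitely many initial states depend on F.*

*Proof.* Item 1 clearly implies item 2.

*Item 2 implies item 3.* Suppose that distinct initial states $s_1,s_2,\dots$ depend on F. Put $d_k=V(s_k)-V^F(s_k)>0$. Define $g(s_k)=V(s_k)-d_k/k$, and let g = 0 elsewhere. This bound is strictly satisfiable.

Take any locally finite strategy. Since F is finite and its elements are open, there is an η ∈ (0,1) with val(c,m) ≤ (1−η)V(c) for all c ∈ F and m ∈ Mem(c).

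Start the strategy at $s_k$. Let A be the expected outcome collected on runs that avoid F. Let B be the expectation of V at the first visit to F. Then $A\le V^F(s_k)$, and $A+B\le V(s_k)$ by (1). The expected outcome is therefore at most
$$A+(1-\eta)B=(1-\eta)(A+B)+\eta A\le V(s_k)-\eta d_k .$$
This is less than $g(s_k)$ once k > 1/η.

*Item 3 implies item 1.* Let g be satisfiable. By Theorem 4.1, it suffices to meet g with a strategy that has best modes.

As soon as the run is at a configuration that is not open, our strategy switches for good to an optimal strategy from there. It uses that strategy's histories of positive probability as modes. After each such history the continuation is again optimal, since otherwise it could be improved. So the run never returns to an open configuration, and every mode at a non-open configuration c has value V(c).

It remains to specify the play at open configurations. Enumerate them, and let $F_j$ consist of the first j, or of all of them if there are fewer. Enumerate the open initial states as $s_1,s_2,\dots$. Since g is satisfiable, $g(s_k)<V(s_k)$.

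Let j(k) be the largest j ≤ k such that $s_k$ does not depend on $F_j$. By Theorem 2.2, some determinization $\sigma_k$ obtains at least $g(s_k)$ from $s_k$ even when reaching $F_{j(k)}$ has outcome 0.

From $s_k$, our strategy starts in mode k and follows $\sigma_k$ as long as configurations are open. On reaching $F_{j(k)}$ it switches to a default mode, in which it follows one fixed determinization. By (1), the switch to optimal play loses nothing, so the strategy meets g.

By item 3, for every j we have j(k) ≥ j for all but finitely many k. So each open configuration lies in $F_{j(k)}$ for all but finitely many k, and it carries only finitely many modes. Thus the strategy has best modes. □

**Corollary 5.3.** *Assume finite values. If every open configuration is reachable from only finitely many initial states, then every satisfiable bound is met by a one-bit determinization.*

This applies to the counting loop with which Batz et al. illustrate the incompleteness of their approach.

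## 6 The Hardness of Synthesis

A *tree* is a nonempty set T of finite sequences of natural numbers that is closed under prefixes. We write u↾i for the prefix of u of length i. A *path* of T is an infinite sequence all of whose finite prefixes lie in T.

We use two theorems of Kleene [12, Ch. 16]. Deciding whether a primitive recursive tree has a path is Σ¹₁-complete. Moreover, some primitive recursive tree has a path but no hyperarithmetical path. The hyperarithmetical sets include all sets definable in first-order arithmetic, and the set of true arithmetical sentences itself.

If a bound may equal the optimum, then hardness follows easily, in the manner of Harel's recurrence problems [5]. A program can guess a path node by node, diverge if it leaves the tree, and stop with probability 1/2 after each node. It can be made to terminate almost surely exactly when the tree has a path. That argument affects all strategies alike.

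The following theorem concerns strictly satisfiable bounds, for which a computable strategy always exists. Here the hardness comes entirely from limiting the memory.

**Theorem 6.1.** *It is Σ¹₁-complete to decide whether an effective instance has a determinization that meets its bound. The same holds for one-bit determinizations. Hardness holds in each of the following classes:*

- *(a) one fixed program without probabilistic choice and one fixed f ≤ 1, with V = 1 and g < 1 at all initial states;*
- *(b) counter programs with increments, decrements, zero tests and fair coins, with f = 1 and g = 1/2 < V at all initial states;*
- *(c) instances with V(s) = 1 and g(s) ≤ 1 − δ(|s|) at all initial states. Here |s| is the sum of the variables, and δ: ℕ → (0,1] is any fixed rational primitive recursive function that tends to 0.*

*In the negative instances of these reductions, no locally finite strategy meets the bound.*

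### 6.1 A Fixed Program

The program $C_{\mathrm{word}}$ operates on a binary word w. Let cut(w) be the longest proper prefix of w that is empty or ends in 0. The empty word is left unchanged.

```
c := 0;
while c = 0 → {
    if true → { skip } □ true → { c := 1 };
    w := cut(w)
};
while c = 1 → {
    if true → { w := w1 } □ true → { c := 2 }
}
```

The program shortens the word and then appends ones. The postexpectation is the binary fraction f = 0.w. Clearly V = 1 at all initial states.

Encode a sequence $u=(u_0,\dots,u_{k-1})$ as the word $\langle u\rangle=1^{u_0}0\cdots1^{u_{k-1}}0$. Then cut removes the last entry of u. For a primitive recursive tree T, let
$$T^{\uparrow}=\{u : \text{some } v\in T \text{ of the same length has } v_i\le u_i \text{ for all } i\}.$$
This is again a primitive recursive tree. If p is a path of $T^\uparrow$, then the nodes of T bounded by p form an infinite, finitely branching tree. By König's lemma, T then has a path, and the leftmost one bounded by p is arithmetical in p.

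Define the bound
$$g_T(w)=\begin{cases}0.w&\text{if } w=\langle u\rangle\text{ with }u\notin T^\uparrow,\\ 0&\text{otherwise.}\end{cases}$$
One counter suffices to meet it: erase the word, and append as many ones as it had letters.

**Lemma 6.2.**

1. *If T has a path, then some determinization meets $g_T$ strictly.*
2. *If a locally finite strategy meets $g_T$, then T has a path. If the strategy is a determinization or a one-bit determinization, then some path is arithmetical in it.*

*Proof.* For item 1, let p be a path of T. In the first loop, at a word $\langle u_0,\dots,u_i\rangle$, choose `c := 1` exactly when $u_i<p_i$. In the second loop, at a word with i zeros, stop exactly when the word ends in at least $p_i$ ones. Resolve the remaining choices arbitrarily.

Let $u\notin T^\uparrow$ have length k. Since p↾k ∈ T, there is an i < k with $u_i<p_i$. Started at ⟨u⟩, the determinization stops cutting at the largest such i and ends with the word $\langle u{\restriction}i\rangle1^{p_i}$. This word has a 1 at the first position where it differs from ⟨u⟩. So the outcome exceeds 0.⟨u⟩.

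For item 2, let $\lambda_v$ be the value of the best mode at the head of the second loop, with word ⟨v⟩ and c = 1. Every run from there has an outcome strictly below $0.\langle v\rangle111\ldots$, so $\lambda_v$ is strictly below this number too. We can therefore define a sequence p recursively, by letting $p_i$ be the least n with
$$\lambda_{p\restriction i}<0.\langle p{\restriction}i\rangle1^{n}.$$

Suppose that $p{\restriction}k\notin T^\uparrow$ for some k. Then k ≥ 1. A run from ⟨p↾k⟩ either stays in the first loop forever or enters the second loop at ⟨p↾i⟩ for some i < k. The expected outcome is therefore at most
$$\max_{i<k}\lambda_{p\restriction i}\ <\ \max_{i<k}\,0.\langle p{\restriction}i\rangle1^{p_i}\ \le\ 0.\langle p{\restriction}k\rangle .$$
This contradicts the assumption that the strategy meets $g_T$. So p is a path of $T^\uparrow$, and T has a path arithmetical in p. For a determinization, with or without a bit, the definition of p is arithmetical in the strategy. □

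*Proof of Theorem 6.1.* A determinization, with or without a bit, is coded by a set of numbers. It meets g if and only if, for all s and k, there is an n such that its n-step expected outcome from s exceeds $g(s)-2^{-k}$. This condition is arithmetical in the code. So the problem is in Σ¹₁.

Lemma 6.2 proves hardness in class (a).

For (b), implement all word operations by deterministic counter code. The code clears its auxiliary counters at the start of the program and after each operation. The new program flips a fair coin.

- On heads it runs $C_{\mathrm{word}}$ and then terminates with probability 0.w.
- On tails it terminates with probability $1-g_T(w)$.

In the remaining cases it diverges. Both probabilities are computable dyadic rationals, so fair coins can realize them. If the expected final value of 0.w on heads is x, the termination probability is $\tfrac12+\tfrac12(x-g_T(w))$, where w is the initial word. The configuration at the head of the second loop still depends only on the current word and on c. So the proof of Lemma 6.2 applies unchanged.

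For (c), add a variable z that the program first sets to 0. Let $g(s)=g_T(w)$ if δ(|s|) ≤ 1 − 0.w, and let g(s) = 0 otherwise. For each w, the first case applies once the initial z is large enough. So the proof of Lemma 6.2 applies again. □

### 6.2 Consequences for Deductive Synthesis

**Corollary 6.3.**

1. *Some effective instance in class (a) is solved by a determinization, but by no hyperarithmetical determinization, with or without a bit.*
2. *Consider a sound calculus for proving that a determinization meeting the bound exists. If its proofs are finite objects that can be checked with an oracle for true arithmetic, then it fails on some solvable instance in class (a).*

*Proof.* For item 1, apply Lemma 6.2 to a tree that has a path but no hyperarithmetical path. For item 2, the set of provable instances is hyperarithmetical, and a Σ¹₁-complete set is not. □

The framework of [1] is parametric in the proof rule for loops, and it obtains guards by comparing preexpectations computed from invariants. If the invariants are definable in arithmetic, then so are these guards. The same holds for the determinization that always takes the first enabled branch. Hence no sound choice of proof rule lets the framework solve the instance in item 1 with such invariants.

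### 6.3 Infinite Values

Without finite values, the hardness survives every constant-factor relaxation.

**Theorem 6.4.** *Consider effective instances with g = 1, a single nondeterministic statement, and finite expected runtime under every strategy, but possibly infinite values. It is Σ¹₁-hard to distinguish the following cases:*

- *Some determinization meets g.*
- *Every determinization has expected outcomes arbitrarily close to 0.*

*Proof.* Let f = y. Given a tree T, the program reads a sequence u. If $u\in T^\uparrow$, it terminates with y = 1.

Otherwise it samples i ≥ 0 with probability $2^{-i-1}$. If i is less than the length of u, then with probability $2^{-u_i}$ it clears all variables except i, sets y := 1, and runs

```
while c = 0 → {
    if true → { c := 1 }
    □  true → { { y := 4y } [1/2] { y := 0; c := 1 } }
}
```

In all other cases it terminates with y = 0.

Under a determinization, the loop has a finite expected outcome $\lambda_i$. It equals $2^n$ if the determinization stops after n successful rounds, and 0 if it never chooses to stop. The expected outcome from $u\notin T^\uparrow$ is
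$$\sum_{i<|u|}2^{-i-1-u_i}\lambda_i .$$

If T has a path p, arrange $\lambda_i=2^{p_i+i+1}$. Some i has $u_i<p_i$, so the sum is at least 1.

Suppose T has no path, and take any determinization and any η > 0. Choose p with $2^{-p_i}\lambda_i\le\eta$ for all i. Some prefix u of p lies outside $T^\uparrow$, and the sum for this u is at most η. □

## 7 Effective Synthesis

The instances of Theorem 6.1 erase an unbounded amount of information, and their bounds come arbitrarily close to the optimum. We now remove each of these features in turn.

### 7.1 Programs with a Finite Past

An effective instance has a *finite past* if we can compute, for each non-final configuration c, a finite set P(c) of demands that contains every demand from which c is reachable. Examples are programs whose variables never decrease, and programs that keep a copy of their input.

**Theorem 7.1.** *Consider an effective instance with finite values and a finite past. From the instance and P one can compute*

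1. *a program for a determinization, which is total and meets g strictly whenever some determinization meets g strictly;*
2. *a program for a one-bit determinization, which is total and meets g strictly whenever g is strictly satisfiable.*

*In particular, for such instances the existence of a determinization that meets g strictly is a Π⁰₂ condition.*

*Proof.* A *commitment* α fixes the actions at finitely many configurations. Let $V_\alpha$ be the value when these actions are imposed. Let $D_\alpha$ be the union of the sets P(c) over the domain of α. We use two conditions:

- α is *safe* if $V_\alpha(s)>g(s)$ for all $s\in D_\alpha$.
- α *secures* s if, for some n, the runs from s that follow α and terminate within n steps without leaving its domain contribute more than g(s).

Both conditions are semi-decidable.

The algorithm enumerates the demands, and also all non-final pairs of a location and a state. It starts with the empty commitment. In stage k it searches for a safe extension that secures the k-th demand, if there is one, and fixes an action at the k-th pair. For unreachable pairs, P(c) may be any finite set of demands.

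If all stages succeed, the union of the commitments is a computable determinization that meets g strictly. To evaluate a guard, we run the algorithm until the relevant action is fixed.

Now suppose that some determinization σ meets g strictly. We show that *every* safe α extends to a determinization σ\* that meets g strictly. Then no stage can fail, because all finite restrictions of σ\* are safe and large ones secure any given demand.

Choose n such that the n-step value under α exceeds g on the finite set $D_\alpha$. Let R be the finite set of configurations reachable from $D_\alpha$ within n steps. Impose α on its domain, and impose σ on all configurations outside both R and that domain.

The resulting MDP has only finitely many determinizations. By Theorem 2.2, one of them, σ\*, is optimal in it at all configurations. There are two kinds of demands to check.

- On $D_\alpha$, the expected outcome of σ\* exceeds g by the choice of R.
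- From any other demand, the domain of α is unreachable. So σ, overwritten by α, still exceeds g there. This is a strategy of the resulting MDP, so σ\* exceeds g as well.

This proves item 1. A strict solution exists exactly when all stages terminate, which is a Π⁰₂ condition.

For item 2, use Theorem 2.2 to choose, for each demand s, a determinization that exceeds g(s) from s. Combine these into one strategy whose mode is the initial state, with one further mode for initial states that are not demands. By the finite past, this strategy is locally finite. By Theorem 4.1, some one-bit determinization meets g strictly.

One-bit determinizations are the determinizations of a product MDP. Its configurations are pairs (c,b), and each of its actions also specifies the next bit for every successor. This MDP is computable and finitely branching, and it has finite values and a finite past. So the algorithm of item 1 applies to it. □

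### 7.2 Constant Slack

**Theorem 7.2.** *For every effective instance with finite values and every rational ε ∈ (0,1), some determinization with expected outcome at least (1−ε)V is computable from the halting problem. There is an effective instance with finite values for which, when ε < 1/2, every such determinization computes the halting problem.*

*Proof.* With an oracle for the halting problem we can decide reachability and whether V(c) > 0. We can also approximate V and $V_\alpha$ to any precision.

Run the algorithm of Theorem 7.1 on the reachable configurations, with the bound (1−ε)V. Now call α safe if $V_\alpha(c)>(1-\varepsilon)V(c)$ for every c in its domain with V(c) > 0. Safety and securing are semi-decidable relative to the oracle.

If α is safe, there is a θ ∈ (1−ε, 1] with $V_\alpha\ge\theta V$ on the domain of α. By (1), this inequality holds everywhere: follow any strategy until the first visit to the domain, and then play near-optimally subject to α.

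Apply Theorem 2.2 with α imposed. It extends α to a determinization that exceeds (1−ε)V wherever V > 0. As before, this shows that no stage fails.

For the second claim, let f = y and consider a program with input e and one choice. The left branch sets y := 1. The right branch simulates Turing machine e and sets y := 2 if it halts. For ε < 1/2, a determinization with the required outcome goes right exactly when machine e halts. □

## 8 Related Work

*Programmatic Strategy Synthesis.* The problem studied here is due to Batz et al. [1], who also observe that optimal determinizations need not exist. Verscht et al. [14] extend the approach to several objectives, using finite mixtures of determinizations. Such mixtures are locally finite strategies. For a single objective with finite values, Theorem 4.1 therefore replaces them by one deterministic bit.

*Strategies in Countable MDPs.* Ornstein [11] proved Theorem 2.2, and also that optimal strategies can be taken memoryless when they exist. Step 1 of Lemma 4.2 is a form of the latter argument. The idea of fixing a strategy on growing sets, used in Section 7, is also his. Feinberg and Sonin [4] and van der Wal [13] extend his theorem to more general total-reward models.

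The closest predecessor of Theorem 4.1 is due to Kiefer, Mayr, Shirmohammadi and Totzke [8]. They construct uniformly ε-optimal one-bit strategies for countable reachability games with finite action sets; see also [7] for Büchi objectives. The idea of alternating between two layers over growing finite sets comes from that work. Their result approximates the value within a constant ε. Theorem 4.1 dominates a given strategy exactly, which is what a state-dependent bound requires.

*Hardness and Relative Completeness.* Kaminski, Katoen and Matheja [6] place the basic analysis problems for fully probabilistic programs in the arithmetical hierarchy. Batz et al. [2] give a relatively complete assertion language for such programs. With demonic nondeterminism, positive almost-sure termination is Π¹₁-complete [9]. High undecidability is also known for recurrence [5] and for strategy synthesis against branching-time probabilistic specifications [3].

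In those results the specification itself is hard to decide. In Theorem 6.1(a), the value is the constant 1 and a fixed, simple strategy satisfies every specification in the family. The passage from T to $T^\uparrow$ is a standard device of recursion theory.

## 9 Conclusion & Future Work

For lower bounds and finite values, one auxiliary bit is as powerful as any randomized finite memory. It meets all satisfiable bounds unless infinitely many initial states depend on a finite set of configurations without optimal strategies. Synthesis with finite memory is Σ¹₁-complete even below the optimum, so no method based on arithmetical invariants solves it in general. For effective instances with finite values and a finite past, strict bounds can be solved automatically.

Several questions remain. We have characterized the completeness of guards alone only for single loops. We do not know whether Theorem 4.1 extends to programs that also contain adversarial choices. Finally, it would be useful to find classes of programs for which the plans of Section 4 can be read off from invariants in a decidable logic.
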